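\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Hbar}{\overline{\mathbf{H}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\D}{\mathbf{\Delta}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\hat{\mathbf{p}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
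\newcommand{\COM}{\textsf{COMRADE}}

\title{A Short Proof That Distributed Newton\\ Can Resist Byzantine Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Ghosh, Maity and Mazumdar \cite{comrade}, the linear-quadratic error bound for their distributed Newton method \COM{} in the presence of Byzantine workers. We obtain the theorem with its original sample size, success probability and constants. The original argument passes through an auxiliary quadratic program and the analysis of the two-round method GIANT. We use neither, and compare the message of each honest worker directly with the vector from the optimum to the current iterate. The only results quoted are the matrix Chernoff bound and McDiarmid's inequality. A few more lines show that the fraction of Byzantine workers that \COM{} tolerates need not shrink as the condition number grows.
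\end{abstract}

\section{Introduction}

When a learning problem is spread over many worker machines, communication is expensive and some of the machines may be faulty or hostile. The algorithm \COM{} of Ghosh, Maity and Mazumdar \cite{comrade} deals with both difficulties. In each iteration every worker sends one vector, the Newton step for its own data. The center machine drops the longest of these vectors and averages the others.

Suppose that each worker holds $s$ samples, that a fraction $\alpha$ of the workers is Byzantine, and that a fraction $\beta>\alpha$ of the messages is dropped. Let $\D_t=\w_t-\w^*$ be the error of the $t$-th iterate. The main result of \cite{comrade}, Theorem~2 there, states that with high probability
\[
\|\D_{t+1}\|\le \max\{\Psi^{(1)}_t\|\D_t\|,\ \Psi^{(2)}_t\|\D_t\|^2\}+\Psi^{(3)}_t/\sqrt{s},
\]
with explicit coefficients. Besides McDiarmid's inequality, its proof takes seven lemmas, two of them quoted from the analysis of GIANT \cite{giant}. The update is split into three sums: over all honest workers, over dropped honest workers, and over retained Byzantine workers. Honest averages are compared with GIANT directions, and these with the exact Newton direction. The outcome is restated as near-optimality in a quadratic program, which is finally converted into a recursion for $\D_t$.

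\paragraph{Our Contributions:}
We prove the same theorem (Theorem~\ref{thm:main} below) without GIANT directions, the exact Newton direction or the quadratic program. The gradient at $\w_t$ equals $\Hbar\D_t$, where $\Hbar$ is the mean Hessian on the segment from $\w_t$ to $\w^*$. Up to sampling noise in its gradient, an honest worker with local Hessian $\bH_i$ therefore sends $\p_i=\bH_i^{-1}\Hbar\D_t$. If a fraction $c$ of the retained messages is Byzantine, the triangle inequality gives
\[
\|\D_{t+1}\|\le \max_{i\text{ honest}}\|\D_t-(1-c)\p_i\|+c\max_{i\text{ honest}}\|\p_i\|.
\]
The first term is controlled by the symmetric matrix $\bH_i-(1-c)\Hbar$, and the theorem follows by bounding the two ends of its spectrum. Every estimate concerns a single worker, so no concentration is needed for averages over sets of workers that the adversary helps to choose. The same two lemmas yield a bound in which the Byzantine term is free of the condition number (Theorem~\ref{thm:any}).

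\paragraph{Related Work:}
\textit{Second order Optimization:} Linear-quadratic recursions for Newton's method with one subsampled Hessian are well established \cite{em,rm,xu,bbn,lwz}. We take from this literature the use of a spectral approximation of the Hessian together with the integral formula for the gradient; \cite[Lemma~18]{lwz} is especially close to the estimate for one worker in Appendix~B. The coherence condition on the sample size is that of \cite{giant}, and our bound on the local gradients follows the argument of \cite[Lemma~3]{comrade}.

\textit{Byzantine Robust Optimization:} Filtering by norm was used for gradient methods in \cite{gv,gmkmr}. As in those papers and in \cite{comrade}, the essential property is that a retained message is no longer than some honest one. The closest antecedent of our Lemma~\ref{lem:trim} is due to Zhou, Xu, Wang and Tian \cite[Theorem~1]{zhou}. They show that the filtered average is within $\frac{2\alpha}{1-\beta}\|\mathbf{z}\|+\max_{i\text{ honest}}\|\p_i-\mathbf{z}\|$ of any vector $\mathbf{z}$. Theorem~\ref{thm:any} amounts to their inequality with $\mathbf{z}=\D_t$, combined with the subsampled Newton recursion. That combination misses the constants of Theorem~\ref{thm:main} (Remark~\ref{rem:compare}), which we reach by keeping the factor $1-c$ inside the norm. Later robust second order and preconditioned methods, such as \cite{cubic,gdh}, are different algorithms. We are not aware of an earlier alternative to the proof in \cite{comrade}.

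\paragraph{Organization:}
Section~\ref{sec:form} fixes the model. Section~\ref{sec:main} states the algorithm and the main theorem, and Section~\ref{sec:any} treats arbitrary condition numbers. The complete proofs are in Appendices~A and~B. Numbered statements of \cite{comrade} refer to its arXiv version of June 2020.

\paragraph{Notation:}
We write $[r]=\{1,\dots,r\}$, and $\|\cdot\|$ is the Euclidean norm or the operator norm. The extreme singular values of a matrix are $\sigma_{\max}$ and $\sigma_{\min}$, and $\preceq$ is the positive semidefinite order on symmetric matrices.

\section{Problem Formulation}\label{sec:form}

The setting is that of \cite{comrade}. Given $\x_1,\dots,\x_n\in\R^d$, convex twice differentiable losses $\ell_j:\R\to\R$ and $\lambda\ge0$, the objective is
\[
f(\w)=\frac1n\sum_{j=1}^n\ell_j(\w^\top\x_j)+\frac\lambda2\|\w\|^2 .
\]
It is assumed strongly convex, with minimizer $\w^*$. Worker $i\in[m]$ holds a list $S_i$ of $s$ indices drawn independently and uniformly from $[n]$, which is the sampling scheme of \cite[Appendix~A]{comrade}. There are $\alpha m$ Byzantine workers, who see everything and may send any vectors. The set of honest workers is $\cM$.

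\section{\COM{} Can Be Analyzed One Worker at a Time}\label{sec:main}

Let $\g_t=\nabla f(\w_t)$ and $\bH_t=\nabla^2f(\w_t)$. Their local versions at worker $i$ are
\[
\g_{i,t}=\frac1s\sum_{j\in S_i}\ell_j'(\w_t^\top\x_j)\x_j+\lambda\w_t,\qquad
\bH_{i,t}=\frac1s\sum_{j\in S_i}\ell_j''(\w_t^\top\x_j)\x_j\x_j^\top+\lambda\bI .
\]
Algorithm~\ref{alg} describes one iteration. Both $\alpha m$ and $\beta m$ count machines and are integers.

\begin{algorithm}[h]
\caption{One iteration of \COM{} \cite{comrade} with unit step size}\label{alg}
\begin{algorithmic}[1]
\STATE The center sends $\w_t$ to all workers.
\STATE Each $i\in\cM$ returns $\p_{i,t}=\bH_{i,t}^{-1}\g_{i,t}$. Each $i\notin\cM$ returns an arbitrary vector $\p_{i,t}$.
\STATE The center retains the set $\cU_t$ of the $(1-\beta)m$ workers with the shortest messages, breaking ties arbitrarily.
\STATE The center sets $\w_{t+1}=\w_t-\frac{1}{|\cU_t|}\sum_{i\in\cU_t}\p_{i,t}$.
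\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantee}

Let $\bA_t\in\R^{n\times d}$ have rows $\sqrt{\ell_j''(\w_t^\top\x_j)}\,\x_j^\top$, so that $\bH_t=\frac1n\bA_t^\top\bA_t+\lambda\bI$.

\begin{definition}[Coherence]
Let $\bA=\bU\bSig\bV^\top$ be a thin singular value decomposition, and let $\bu_1^\top,\dots,\bu_n^\top$ be the rows of $\bU\in\R^{n\times d}$. The coherence of $\bA$ is $\frac nd\max_j\|\bu_j\|^2$.
\end{definition}

\begin{assumption}\label{asm}
For all $\w,\w'$ we have $\|\nabla^2f(\w)-\nabla^2f(\w')\|\le L\|\w-\w'\|$.
\end{assumption}

Put $\kappa_t=\sigma_{\max}(\bH_t)/\sigma_{\min}(\bH_t)$ and $B=\max_j\|\ell_j'(\w_t^\top\x_j)\x_j\|$. The constants of \cite{comrade} are
\begin{align*}
\nu&=\frac{\sigma_{\max}(\bA_t^\top\bA_t)}{\sigma_{\max}(\bA_t^\top\bA_t)+n\lambda},\qquad
\epsilon=\frac{1+\sqrt{2\ln(m/\delta)}}{(1-\eta)\sqrt{\sigma_{\min}(\bH_t)}}\cdot\frac{B}{\sqrt s},\\
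\epsilon_{byz}^2&=\Big[3\Big(\frac{1-\alpha}{1-\beta}\Big)^2+4\kappa_t\Big(\frac{\alpha}{1-\beta}\Big)^2\Big]\epsilon^2,\\
\zeta_{byz}^2&=\Big(\frac{1-\alpha}{1-\beta}\Big)^2\Big[2\Big(\frac{\nu}{1-\eta}\Big)^2+\nu^2\Big(\frac{\eta}{\sqrt{(1-\alpha)m}}+\frac{\eta^2}{1-\eta}\Big)^2\Big]
+4\kappa_t\Big(\frac{\alpha}{1-\beta}\Big)^2\Big[2+\Big(\frac{\nu}{1-\eta}\Big)^2\Big].
\end{align*}
Two conventions are implicit in \cite{comrade}, and we keep them. The theorem concerns one step: $\w_t$ is held fixed and the probability is over the samples. Also, its bound is defined only for $\zeta_{byz}<1$, which is assumed in \cite[Lemma~8]{comrade}.

\begin{theorem}[{\cite[Theorem~2]{comrade}}]\label{thm:main}
Let Assumption~\ref{asm} hold, and let $0\le\alpha<\beta<1/2$ and $\eta,\delta\in(0,1)$. Suppose that $s\ge\frac{3\mu d}{\eta^2}\ln\frac{md}{\delta}$, where $\mu$ is the coherence of $\bA_t$, and that $\zeta_{byz}<1$. Then with probability greater than $1-\delta$, whatever the Byzantine workers send,
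\[
\|\D_{t+1}\|\le\max\Bigg\{\sqrt{\kappa_t\,\frac{\zeta_{byz}^2}{1-\zeta_{byz}^2}}\,\|\D_t\|,\ \frac{L}{\sigma_{\min}(\bH_t)}\|\D_t\|^2\Bigg\}+\frac{2\epsilon_{byz}}{\sqrt{\sigma_{\min}(\bH_t)}}.
\]
\end{theorem}

\begin{remark}
Our proof gives the bound with the smaller quantity $\epsilon$ in place of $\epsilon_{byz}$. The last term thus need not depend on $\alpha$ or $\beta$.
\end{remark}

\begin{remark}
Recovering the stated constants takes some care. The argument of \cite{comrade} ends with an inequality which, for $\epsilon=0$, has the form $x^2\le ax+b^2$. It concludes that $x\le\max\{a,b\}$, which follows only up to a constant factor. It also intersects two events of probability $1-\delta$ each. The numerical check that ends our proof, and the unequal tolerances in Lemma~\ref{lem:sample}, avoid these two losses.
\end{remark}

\section{\COM{} Can Resist Byzantine Workers at Any Condition Number}\label{sec:any}

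The condition $\zeta_{byz}<1$ is restrictive. It forces $\nu<1/\sqrt2$ and hence, by \eqref{eq:ridge} below, $\kappa_t<2+\sqrt2$, however large $s$ is. The cause is a lost factor $\eta$: in \cite[Appendix~B]{comrade} the quantity $\nu(\eta+\frac{\eta^2}{1-\eta})=\frac{\nu\eta}{1-\eta}$ is replaced by $\frac{\nu}{1-\eta}$. The following bound retains this factor and has no such restriction. It is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:any}
Under the hypotheses of Theorem~\ref{thm:main} other than $\zeta_{byz}<1$, with probability greater than $1-\delta$,
\[
\|\D_{t+1}\|\le\Big(\frac{2\alpha}{1-\beta}+\frac{3\nu\eta\sqrt{\kappa_t}}{2(1-\nu\eta)}\Big)\|\D_t\|+\frac{L\|\D_t\|^2}{2(1-\nu\eta)\sigma_{\min}(\bH_t)}+\frac{2\epsilon}{\sqrt{\sigma_{\min}(\bH_t)}}.
\]
\end{theorem}

\begin{remark}
Remark~5 of \cite{comrade} asks for $\alpha$ of order $1/\sqrt{\kappa_t}$ and conjectures that a more elaborate defense would relax this. By Theorem~\ref{thm:any} the original filter suffices: the linear coefficient is below one whenever $2\alpha+\beta<1$ and $\eta\sqrt{\kappa_t}$ is small enough. This matches the threshold found for gradient methods in \cite{zhou}. The term $\frac{2\alpha}{1-\beta}$ is sharp. With squared loss and identical data points, every honest worker sends $\D_t$. Byzantine messages $-\rho\D_t$ with $0<\rho<1$ are then all retained, and $\D_{t+1}=\frac{(1+\rho)\alpha}{1-\beta}\D_t$.
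\end{remark}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:any} does not contain Theorem~\ref{thm:main}. Take $\nu=0$, so that $\kappa_t=1$, let $b=\frac{\alpha}{1-\beta}$ be small, and let $L\|\D_t\|/\sigma_{\min}(\bH_t)=2\sqrt2\,b$. Apart from the last term, Theorem~\ref{thm:any} multiplies the error by $(2+\sqrt2)b$, and Theorem~\ref{thm:main} by $2\sqrt2\,b+O(b^3)$.
\end{remark}

\section{Conclusion and Future Work}

The Byzantine guarantee of \COM{} follows from concentration at a single worker, a triangle inequality, and two-sided bounds on one symmetric matrix. We have not revisited the companion results of \cite{comrade} on unfiltered averaging and on compression (Theorems~1 and~3 there). Like the original, our bounds describe one step, and they can be chained when samples are redrawn in each iteration. All of our argument after Lemma~\ref{lem:sample} is deterministic, so a version of that lemma that is uniform in $\w_t$ would extend the bounds to samples that are reused throughout a run.

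\begin{center}{\Large\textbf{Appendix}}\end{center}

\section*{Appendix A: Analysis of Section~\ref{sec:main}}

We drop the subscript $t$ and write $\sigma=\sigma_{\min}(\bH)$, $\zeta=\zeta_{byz}$ and $\theta=\nu\eta\le\eta$. The losses are convex and $1-\nu=\lambda/\sigma_{\max}(\bH)$, so
\begin{equation}\label{eq:ridge}
\nabla^2f(\w)\succeq\lambda\bI\succeq(1-\nu)\bH\quad\text{for every }\w\in\R^d,\qquad\text{and}\qquad(1-\nu)\kappa\le1 .
\end{equation}
We quote two standard inequalities.

\medskip\noindent\textbf{Matrix Chernoff bound} (\cite[Theorem~1.1]{tropp}, with the usual simplified exponents). Let $\bY$ be the average of $s$ independent positive semidefinite $d\times d$ matrices, each with mean $\bI$ and norm at most $R$. Then
\begin{align*}
\Pr[\sigma_{\min}(\bY)\le1-\tau]&\le d\,e^{-s\tau^2/(2R)}&&(0\le\tau\le1),\\
\Pr[\sigma_{\max}(\bY)\ge1+\tau]&\le d\,e^{-s\tau^2/((2+2\tau/3)R)}&&(\tau\ge0).
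\end{align*}

\noindent\textbf{McDiarmid's inequality} \cite{mcd}. Let $F$ be a function of $s$ independent random variables that changes by at most $h$ when one variable is changed. Then $\Pr[F>\E F+\tau]\le e^{-2\tau^2/(sh^2)}$ for $\tau>0$.

\subsection*{Analysis}

\begin{lemma}[Sampling]\label{lem:sample}
With probability greater than $1-\delta$, every $i\in[m]$ satisfies
\[
(1-\theta)\bH\preceq\bH_i\preceq(1+\tfrac32\theta)\bH
\qquad\text{and}\qquad
\|\e_i\|\le\frac{2\epsilon}{\sqrt\sigma},\quad\text{where }\e_i=\bH_i^{-1}(\g_i-\g).
\]
\end{lemma}

\begin{proof}
Since $1\le\beta m<m/2$, we have $m\ge3$, and so $q:=\delta/m<1/3$. Fix $i$.

Let $\bY=\frac1s\sum_{j\in S_i}n\bu_j\bu_j^\top$. By the matrix Chernoff bound with $R=\mu d$, we have $-\eta\bI\preceq\bY-\bI\preceq\frac32\eta\bI$ except with probability $d(q/d)^{3/2}+d(q/d)^{9/4}\le q^{3/2}+q^{9/4}$. This gives the first claim, because
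\[
\bH_i-\bH=\tfrac1n\bV\bSig(\bY-\bI)\bSig\bV^\top
\qquad\text{and, by \eqref{eq:ridge},}\qquad
\tfrac1n\bV\bSig^2\bV^\top=\bH-\lambda\bI\preceq\nu\bH .
\]

Let $F=\|\g_i-\g\|$. By independence $\E F\le(\E F^2)^{1/2}\le B/\sqrt s$, and changing one sample changes $F$ by at most $2B/s$. By McDiarmid's inequality, $F\le(1+2\sqrt{2\ln(1/q)})B/\sqrt s$ except with probability $q^4$. Together with $\|\bH_i^{-1}\|\le1/((1-\eta)\sigma)$, this gives the second claim.

The total failure probability is at most $m(q^{3/2}+q^{9/4}+q^4)\le\delta(3^{-1/2}+3^{-5/4}+3^{-3})<\delta$.
\end{proof}

\begin{lemma}[Trimming]\label{lem:trim}
Let $c\le\frac{\alpha}{1-\beta}<1$ be the fraction of $\cU$ that is Byzantine. Then
\[
\|\D_{t+1}\|\le\max_{i\in\cM}\|\D-(1-c)\p_i\|+c\max_{i\in\cM}\|\p_i\| .
\]
\end{lemma}

\begin{proof}
Since $\beta>\alpha$, some honest message is dropped, and no retained message is longer than that one. Now apply the triangle inequality to
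\[
\D_{t+1}=\frac{1}{|\cU\cap\cM|}\sum_{i\in\cU\cap\cM}\big(\D-(1-c)\p_i\big)-\frac1{|\cU|}\sum_{i\in\cU\setminus\cM}\p_i .\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Work on the event of Lemma~\ref{lem:sample}, and let
\[
M=\max\Big\{\sqrt{\kappa\zeta^2/(1-\zeta^2)},\ L\|\D\|/\sigma\Big\}.
\]
As $\epsilon\le\epsilon_{byz}$, it suffices to show that $\|\D_{t+1}\|\le M\|\D\|+2\epsilon/\sqrt\sigma$.

\smallskip\noindent\emph{Step 1: the mean Hessian.}
Since $\nabla f(\w^*)=0$, we have $\g=\Hbar\D$ with $\Hbar=\int_0^1\nabla^2f(\w_t-z\D)\,dz$. By Assumption~\ref{asm}, the integrand lies between $(1-Mz)\bH$ and $(1+Mz)\bH$. For $z\ge1/3$ we use the lower bound $(1-\nu)\bH$ of \eqref{eq:ridge} instead. Integration gives
\begin{equation}\label{eq:mean}
\big(1-\tfrac23\nu-\tfrac1{18}M\big)\bH\preceq\Hbar\preceq\big(1+\tfrac12M\big)\bH .
\end{equation}

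\smallskip\noindent\emph{Step 2: one honest worker.}
If $-r\bH\preceq\bN\preceq r\bH$, then
\begin{equation}\label{eq:norm}
\|\bH_i^{-1}\bN\|\le\|\bH^{-1/2}\|\,\|\bH^{1/2}\bH_i^{-1}\bH^{1/2}\|\,\|\bH^{-1/2}\bN\bH^{-1/2}\|\,\|\bH^{1/2}\|\le\frac{\sqrt\kappa\,r}{1-\theta}.
\end{equation}
For $i\in\cM$ we have
\[
\p_i=\bH_i^{-1}\Hbar\D+\e_i,\qquad
\D-(1-c)\p_i=\bH_i^{-1}\big(\bH_i-(1-c)\Hbar\big)\D-(1-c)\e_i .
\]
Here $0\preceq\Hbar\preceq(1+\frac12M)\bH$, and by Lemma~\ref{lem:sample} and \eqref{eq:mean},
\[
-\big(\theta+\tfrac12M-c(1+\tfrac12M)\big)\bH\ \preceq\ \bH_i-(1-c)\Hbar\ \preceq\ \big(\tfrac32\theta+\tfrac23\nu+\tfrac1{18}M+c\big)\bH .
\]
Applying \eqref{eq:norm} to both terms of Lemma~\ref{lem:trim} yields
\[
\|\D_{t+1}\|\le\frac{\sqrt\kappa}{1-\theta}\max\{T_1,T_2\}\,\|\D\|+\frac{2\epsilon}{\sqrt\sigma},
\]
where
\[
T_1=\theta+\tfrac12M,\qquad T_2=\tfrac32\theta+\tfrac23\nu+\tfrac1{18}M+2c+\tfrac12cM .
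\]

\smallskip\noindent\emph{Step 3: the constants.}
With $Z=M/\sqrt\kappa$, it remains to check that $T_j+\theta Z\le Z$ for $j=1,2$. Put $v=\nu/(1-\eta)$ and $y=2\sqrt\kappa\,c$. The definition of $\zeta$ gives $2(v^2+y^2)\le\zeta^2$, and that of $M$ gives $\zeta^2(1+Z^2)\le Z^2$. Hence
\begin{equation}\label{eq:length}
\|(v,\ y,\ vZ,\ yZ)\|\le Z/\sqrt2 .
\end{equation}
We also have $\nu\le v<1/\sqrt2$. So by \eqref{eq:ridge}, $\sqrt\kappa\le(1-\nu)^{-1/2}\le1+\frac65\nu$, where the last inequality holds at $\nu=0$ and $\nu=1/\sqrt2$, and in between by convexity. Finally, the AM--GM inequality gives $\theta+a\nu=(\eta+a)(1-\eta)v\le\frac14(1+a)^2v$ for $a\ge0$. Using this with $a=0,\frac35,\frac49,\frac1{15}$, we get
\begin{align*}
T_1+\theta Z&\le\tfrac12Z+\theta+(\theta+\tfrac35\nu)Z\\
&\le\tfrac12Z+0.25\,v+0.64\,vZ,\\[2pt]
T_2+\theta Z&\le\tfrac1{18}Z+\tfrac32(\theta+\tfrac49\nu)+y+(\theta+\tfrac1{15}\nu)Z+\tfrac14yZ\\
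&\le\tfrac1{18}Z+0.79\,v+y+0.29\,vZ+0.25\,yZ .
\end{align*}
By \eqref{eq:length} and the Cauchy--Schwarz inequality, both bounds are at most $Z$, because
\[
\frac{0.25^2+0.64^2}{2}<0.24<\Big(\frac12\Big)^2,\qquad
\frac{0.79^2+1+0.29^2+0.25^2}{2}<0.89<\Big(\frac{17}{18}\Big)^2.\qedhere
\]
\end{proof}

\section*{Appendix B: Analysis of Section~\ref{sec:any}}

\noindent\textbf{Proof of Theorem~\ref{thm:any}}

\begin{proof}
Lemmas~\ref{lem:sample} and~\ref{lem:trim}, the identity $\g=\Hbar\D$ and inequality \eqref{eq:norm} do not use $\zeta<1$. Work again on the event of Lemma~\ref{lem:sample}. For $i\in\cM$,
\[
\D-\p_i=\bH_i^{-1}(\bH_i-\bH)\D+\bH_i^{-1}(\bH-\Hbar)\D-\e_i .
\]
Bound the first term by \eqref{eq:norm} with $r=\frac32\theta$, and the second by $\|\bH-\Hbar\|\le\frac12L\|\D\|$. This gives
\[
\|\D-\p_i\|\le K:=\frac{3\theta\sqrt\kappa}{2(1-\theta)}\|\D\|+\frac{L\|\D\|^2}{2(1-\theta)\sigma}+\frac{2\epsilon}{\sqrt\sigma}.
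\]
By Lemma~\ref{lem:trim},
\[
\|\D_{t+1}\|\le\big((1-c)K+c\|\D\|\big)+c\big(K+\|\D\|\big)\le K+\frac{2\alpha}{1-\beta}\|\D\| .\qedhere
\]
\end{proof}

\end{document}
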